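# How Far the Privacy Ratio of Anonymized Bit Vectors Is Monotone

Claude

*Autonomous unpublished manuscript*

## 1 Anonymized bit vectors

A **record** is a vector in $\mathcal B_L=\{0,1\}^L$, and a **collection** is a list of $n$ records. Fix a **lie probability** $0<q<1/2$, and put
$$p=1-q,\qquad \theta=q/p,\qquad \beta=2\sqrt{pq}.$$
The randomization $R$ turns a record into a **report** by flipping its bits independently with probability $q$. With $\delta$ denoting Hamming distance,
$$K(x,y):=\mathsf P[R(x)=y]=p^L\theta^{\delta(x,y)}.$$
Let $\Phi$ map a list of vectors to its table of counts. The query $A=\Phi\circ R$ randomizes all records independently and releases the counts of the reports. This is the model of Zhilyaev and Zeber [12]. In current terms, it is bit flipping in the shuffle model [3].

### 1.1 The privacy ratio

We single out one record and call the list $\mathbf b$ of the other $n-1$ records the **background**.

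**Definition.** The **privacy ratio** of an outcome $s$ is
$$\pi(s;\mathbf b,x,x')=\frac{\mathsf P[A(x',\mathbf b)=s]}{\mathsf P[A(x,\mathbf b)=s]}.$$
When a list $\mathbf r$ of $n-1$ reports is held fixed, $\pi(y)$ denotes its value at $s=\Phi(y,\mathbf r)$. Unless stated otherwise, $x=\mathbf 1$ and $x'=\mathbf 0$, so a large ratio is evidence for $\mathbf 0$.

For $L=1$, the ratio grows as reports change from 1 to 0. In [12, §4] it is proposed to show, for general $L$, that the ratio grows as the outcome approaches the one in which every report is $\mathbf 0$. For $L>1$ there are two ways to approach that outcome.

**Definition.** A **corner step** replaces one report by $\mathbf 0$. A **bit step** changes one bit of one report from 1 to 0.

Monotonicity under bit steps is the stronger property. It holds when all background records equal a single vector $c$. For reports $y_1,\dots,y_n$ we then have
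$$\pi=\frac{\sum_i K(\mathbf 0,y_i)/K(c,y_i)}{\sum_i K(\mathbf 1,y_i)/K(c,y_i)},\tag{1.1}$$
and a bit step can neither lower the numerator nor raise the denominator.

### 1.2 Results

We prove monotonicity under corner steps for all backgrounds, and measure how badly the stronger property fails.

- **Corner steps** never decrease $\pi$, for any $n$, $L$ and $q$. This follows from an inequality for permanents (Section 2).
- **The largest possible decrease** under bit steps within one report is a factor $(p/q)^{2\lfloor L/3\rfloor}$, up to a constant of at most 36. Three records suffice to attain it (Section 3).
- **Monotone tests can miss a complete disclosure.** Fix $q$ and let $L\to\infty$. If $n/L^2\to\infty$ and $\log n=o(L)$, there is a background on which the record is identified with probability tending to 1, while every test that is monotone under bit steps has vanishing advantage. No such background exists if $n=o(L^2/\log^2L)$ (Section 4).
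- **Almost every bit can count the wrong way.** Fix $q$ and a large $L$ divisible by 6, and let $n\to\infty$. For suitable backgrounds, with probability tending to 1, every bit step in all but a fraction $e^{-\Omega(L)}$ of the reports strictly *decreases* $\pi$ (Section 5).

These statements concern the privacy ratio and tests for a given background. We make no claim about the worst-case privacy parameters of $A$.

## 2 Steps to a corner

Given $\mathbf b$ and $\mathbf r$, let $F(x,y)$ be the permanent of the $n\times n$ matrix with entries $K(u,v)$, where $u$ runs through $(x,\mathbf b)$ and $v$ through $(y,\mathbf r)$. For $s=\Phi(y,\mathbf r)$ we have $\mathsf P[A(x,\mathbf b)=s]=F(x,y)/\prod_v s_v!$. Hence
$$\pi(y)=F(x',y)/F(x,y).$$

The next result applies to any randomizer with positive transition probabilities. Suppose one report $\hat z$ is the strongest evidence for a record $z$ against every alternative. Then it remains so after anonymization, whatever the other records and reports are.

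**Proposition 2.1.** *Let $K$ be any matrix with positive entries. Suppose that a row $z$ and a column $\hat z$ satisfy*
$$K(u,\hat z)K(z,v)\le K(u,v)K(z,\hat z)\quad\text{for all }u,v.\tag{2.1}$$
*Then, for all $n$, $\mathbf b$, $\mathbf r$, $x$ and $y$,*
$$F(x,\hat z)F(z,y)\le F(x,y)F(z,\hat z).\tag{2.2}$$

The hypothesis is necessary, since it is the case $n=1$ of the conclusion.

*Proof.* Rescaling a row or column of $K$ multiplies both sides of (2.2) by the same number. We may therefore replace $K(u,v)$ by
$$\frac{K(u,v)K(z,\hat z)}{K(u,\hat z)K(z,v)}=1+w(u,v).$$
Here $w\ge0$ by (2.1), and $w$ vanishes on row $z$ and on column $\hat z$.

Let $G$ be the complete bipartite graph with one vertex for each entry of $(x,\mathbf b)$, one for each entry of $(y,\mathbf r)$, and edge weights $w$. For a weighted graph $H$ and $t>0$, define the **matching sum**
$$Z_H(t)=\sum_M t^{-|M|}\prod_{e\in M}w(e),\tag{2.3}$$
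where $M$ runs over all matchings of $H$, including the empty one.

Expand the products of the factors $1+w$ in the permanent. A matching $M$ extends to $(n-|M|)!$ permutations, so
$$F(x,y)=\sum_M(n-|M|)!\prod_{e\in M}w(e)=\int_0^\infty t^ne^{-t}Z_G(t)\,dt.$$
Edges at $z$ and $\hat z$ have weight zero. The same integral therefore gives $F(x,\hat z)$, $F(z,y)$ and $F(z,\hat z)$ when $G$ is replaced by $G-y$, $G-x$ and $G-x-y$, respectively.

Let $t$ be random with density $t^ne^{-t}Z_{G-x-y}(t)/F(z,\hat z)$, and set
$$f=\frac{Z_{G-y}}{Z_{G-x-y}},\qquad g=\frac{Z_{G-x}}{Z_{G-x-y}}.$$
Both functions are nonincreasing in $t$ by Lemma 6.1. Chebyshev's association inequality, followed by Lemma 6.2, gives
$$\frac{F(x,\hat z)F(z,y)}{F(z,\hat z)^2}=\mathsf Ef\cdot\mathsf Eg\le\mathsf E[fg]\le\mathsf E\frac{Z_G}{Z_{G-x-y}}=\frac{F(x,y)}{F(z,\hat z)}.\qquad\square$$

For bit vectors, (2.1) with $\hat z=z$ is the triangle inequality for $\delta$. The same holds for any randomizer on a finite metric space with $K(u,v)$ proportional to $e^{-d(u,v)}$. From now on we consider only bit vectors.

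**Corollary 2.1.** *For all $x,x',y,\mathbf b,\mathbf r$, we have $\pi(x)\le\pi(y)\le\pi(x')$. Moreover, for all $y'$,*
$$\frac{\pi(y)}{\pi(y')}\le\Big(\frac pq\Big)^{2\mu},\qquad\text{where }\mu=\min\{\delta(y,y'),\,\delta(x,y),\,\delta(x',y')\}.\tag{2.4}$$

*Proof.* The first assertion is Proposition 2.1 applied with $z=x$ and with $z=x'$. Changing a report from $v$ to $v'$ changes each entry of one column, and hence each permanent, by a factor between $\theta^{\delta(v,v')}$ and $\theta^{-\delta(v,v')}$. Thus $\pi(v)/\pi(v')\le\theta^{-2\delta(v,v')}$. Apply this to $\pi(y)/\pi(y')$ and to its upper bounds $\pi(y)/\pi(x)$ and $\pi(x')/\pi(y')$. $\square$

In particular, corner steps never decrease $\pi$. If $x=\mathbf 1$, $x'=\mathbf 0$ and $y'\le y$ coordinatewise, the three distances in (2.4) sum to $L$, so $\mu\le\lfloor L/3\rfloor$. For $L\le2$, bit steps therefore never decrease $\pi$ either.

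## 3 The case $n=3$

By (1.1) and Corollary 2.1, a bit step can decrease $\pi$ only if $n\ge3$ and $L\ge3$. It can do so when $n=L=3$. Take
$$y=110,\qquad y'=010,\qquad\mathbf b=(y',y),\qquad\mathbf r=(011,100).$$
Listing the six permutations, and dropping the common factor $p^9$, we find
$$F(\mathbf 0,y)=F(\mathbf 1,y')=\theta^2+4\theta^4+\theta^6,\qquad F(\mathbf 1,y)=F(\mathbf 0,y')=4\theta^3+2\theta^5.\tag{3.1}$$
For $q=1/4$, the step from $y$ to $y'$ takes $\pi$ from $59/57$ down to $57/59$.

The same configuration shows that the exponent in (2.4) is correct for every pair of reports.

**Proposition 3.1.** *Let $x=\mathbf 1$, $x'=\mathbf 0$ and $n=3$.*

*(a) For all $L$, $y$ and $y'$, there are $\mathbf b$ and $\mathbf r$ such that, for every $q$,*
$$\pi(y)/\pi(y')\ge\tfrac1{36}(p/q)^{2\mu}.$$

*(b) For fixed $q$ and $k$, there is a sequence of examples with $L\to\infty$, $y'\le y$ and $\delta(y,y')=k$, along which $\pi(y)/\pi(y')\to(p/q)^{2k}$.*

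*Proof.* The **cost** of a pairing of records with reports is its total Hamming distance. Up to the factor $p^{3L}$, each permanent is the sum of $\theta^{\text{cost}}$ over six pairings.

(a) Let $\ell_{ab}$ count the coordinates where $(y_i,y'_i)=(a,b)$. Put $m=\min\{\ell_{10},\ell_{11},\ell_{00}\}$, so that $\mu=m+\ell_{01}$. Form $m$ disjoint triples of coordinates, each containing one coordinate of each of the types $10$, $11$ and $00$. Take $\mathbf b=(y',y)$, and define $\mathbf r=(r,r')$ by the table below.

In $F(\mathbf 0,y)$ choose the pairing $(\mathbf 0,r'),(y',r),(y,y)$. In $F(\mathbf 1,y')$ choose $(\mathbf 1,r),(y',y'),(y,r')$. Column I gives their combined cost. Column II gives a lower bound on the combined cost of any pairing in $F(\mathbf 1,y)$ and any pairing in $F(\mathbf 0,y')$.

| coordinates | $y$ | $y'$ | $r$ | $r'$ | I | II |
|---|---|---|---|---|---|---|
| a triple | 110 | 010 | 011 | 100 | 4 | 6 |
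| type 01 | 0 | 1 | 1 | 0 | 0 | 2 |
| remaining type 10 | 1 | 0 | 1 | 1 | 2 | 2 |
| remaining type $aa$ | $a$ | $a$ | $a$ | $a$ | 1 | 1 |

The first entry of column II comes from (3.1). The others come from comparing the number of ones among the records with the number among the reports. Summed over all coordinates, column II exceeds column I by $2\mu$. Therefore
$$\frac{\pi(y)}{\pi(y')}=\frac{F(\mathbf 0,y)F(\mathbf 1,y')}{F(\mathbf 1,y)F(\mathbf 0,y')}\ge\frac{\theta^{-2\mu}}{36}.$$

(b) Let $L=4g+k$ and $c_j=1^{jg}0^{(4-j)g}$. For $v\in\{0,1\}^k$, take
$$\mathbf b=(c_30^k,\;c_11^k),\qquad\mathbf r=(c_40^k,\;c_00^k),\qquad y_v=c_2v.$$
On the first $4g$ coordinates, the records are $c_4,c_3,c_1$ or $c_3,c_1,c_0$, and the reports are $c_4,c_2,c_0$. In both cases the pairing in this order costs $2g$, and every other pairing costs at least $4g$. The last $k$ coordinates add at most $3k$. The ordered pairings therefore dominate as $g\to\infty$, and
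$$\pi(y_v)\to\frac{\theta^{k-|v|}}{\theta^{2k+|v|}}=\theta^{-k-2|v|},$$
where $|v|$ is the number of ones in $v$. Compare $v=1^k$ with $v=0^k$. $\square$

**Remark.** For a single record with no background, these $k$ bit steps multiply $\pi$ by $(p/q)^{2k}$. In the limit of (b), they divide it by that factor.

## 4 Monotone tests

The examples above say nothing about how likely the outcomes are. We now show that the failure of monotonicity can decide whether a record is disclosed.

**Definition.** A **test** is a set $E$ of outcomes. Its **advantage** on the background $\mathbf b$ is
$$\mathsf P[A(\mathbf 0,\mathbf b)\in E]-\mathsf P[A(\mathbf 1,\mathbf b)\in E].$$
The test is **monotone** if $E$ is closed under bit steps. Tests may depend on $\mathbf b$.

Monotone tests include thresholds on the total number of ones and on the number of reports near $\mathbf 0$. By (1.1), they also include the likelihood ratio tests for all constant backgrounds.

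We will use the Chernoff bound
$$\mathsf P[Bin(d,q)\ge d/2]\le\beta^d.\tag{4.1}$$

### 4.1 A lower bound

**Proposition 4.1.** *Let $L\ge3$ and $n>2L$. There is a background on which some test has advantage at least $1-4nL\beta^{\lfloor L/3\rfloor}$, while every monotone test has advantage at most*
$$\frac{2(p-q)L}{\sqrt{npq}}.$$

*Proof.* Split the coordinates into three blocks, the first of size $k=\lfloor L/3\rfloor$ and the others at least as large. Denote a vector that is constant on blocks by its three block values. Changing one bit at a time along shortest routes, form the paths
$$T_0:\ 000\to100\to110,\qquad T_1:\ 111\to011\to010.$$
Any vertex of $T_0$ differs from any vertex of $T_1$ on a whole block.

Let the paths have $N_0$ and $N_1$ edges, so that $N:=N_0+N_1=L+k\le4L/3$. Place $m=\lfloor(n-1)/N\rfloor\ge n/(2N)$ background records at the initial vertex of each edge. Place any remaining records at $\mathbf 0$.

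For the first assertion, assign each report to the nearer path. By (4.1), a report goes to the wrong path with probability at most $2L\beta^k$. Let $E$ be the event that the number of reports assigned to $T_0$ exceeds the number of background records on $T_0$. Each of the two error probabilities of $E$ is at most $2nL\beta^k$.

Now let $E$ be monotone, and put $\psi(c)=\mathsf P[A(c,\mathbf b)\in E]$. Since $p>q$, we can couple the reports of $110$ and $010$ so that the first dominates the second. Hence
$$\psi(110)\le\psi(010).\tag{4.2}$$

Let $c_0,\dots,c_J$ be either path. Up to order, $(c_J,\mathbf b)$ arises from $(c_0,\mathbf b)$ by changing one record in each group of $m$ copies of $c_i$ into $c_{i+1}$, for $0\le i<J$. Within a group, the likelihood ratio of the counts is the average of $K(c_{i+1},Y)/K(c_i,Y)$ over its $m$ reports $Y$. Before the change, this average has variance $\chi^2/m$, where
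$$\chi^2=\frac{p^2}q+\frac{q^2}p-1=\frac{(p-q)^2}{pq}.$$
This variance bounds the Kullback–Leibler divergence for the group. The groups are independent, so data processing and Pinsker's inequality give
$$|\psi(c_0)-\psi(c_J)|\le\chi\sqrt{J/(2m)}.$$
Combining the two paths with (4.2), we obtain
$$\psi(\mathbf 0)-\psi(\mathbf 1)\le\chi\,\frac{\sqrt{N_0}+\sqrt{N_1}}{\sqrt{2m}}\le\chi\sqrt{\frac Nm}\le\frac{\sqrt2\,\chi N}{\sqrt n}\le\frac{2\chi L}{\sqrt n}.\qquad\square$$

### 4.2 Smaller collections

For fixed $q$, the scale $n\approx L^2$ in Proposition 4.1 is optimal up to a factor $\log^2L$.

**Proposition 4.2.** *Let $\ell$ be an integer with $1\le\ell\le L/4$. On every background, some monotone test has advantage at least*
$$1-4n^2\beta^\ell-2\exp\big(-L^2/(8n\ell^2)\big).$$
*In particular, for fixed $q$, $L\to\infty$ and $n=o(L^2/\log^2L)$, the best monotone advantage tends to 1 uniformly over backgrounds.*

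*Proof.* Identify vectors with sets. Let $\mathcal C$ consist of $\mathbf 0$, $\mathbf 1$ and the vectors in the background. Say that $y$ **covers** $c\in\mathcal C$ if $y$ contains more than half of $c\setminus c'$ for every $c'\in\mathcal C$ with $|c\setminus c'|\ge\ell$. Every vector covers $\mathbf 0$, so
$$f(y)=\max\{|c|:c\in\mathcal C,\ y\text{ covers }c\}$$
is well defined. It is nondecreasing in $y$.

Call a report $y$ of a record $u\in\mathcal C$ **clean** if fewer than half of the bits were flipped in each of the sets $u\setminus c$ and $c\setminus u$, $c\in\mathcal C$, that has size at least $\ell$. By (4.1), all reports are clean except with probability at most $2n^2\beta^\ell$. A clean report covers $u$ and covers no $c$ with $|c\setminus u|\ge\ell$. Thus
$$|u|\le f(y)\le|u|+\ell.\tag{4.3}$$

Let $S$ be the sum of $f$ over the background reports, with each term clipped to its interval in (4.3). Consider the monotone test
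$$E=\Big\{\sum_{i=1}^nf(y_i)\le\mathsf ES+L/2\Big\}.$$
If all reports are clean, the sum is at most $S+\ell$ for the record $\mathbf 0$, and at least $S+L$ for the record $\mathbf 1$. An error then requires a one-sided deviation of $S$ by at least $L/4$. Hoeffding's inequality bounds its probability by $\exp(-L^2/(8n\ell^2))$.

For the last assertion, take $\ell=\lceil5\log L/\log(1/\beta)\rceil$. $\square$

## 5 Reversal on likely outcomes

The program of [12] restricts attention to a **privacy range**, a neighbourhood of the mean outcome. Even there, nearly all bit steps can move the ratio in the wrong direction.

**Proposition 5.1.** *Fix $q$. There is $\kappa>0$ such that, for every sufficiently large $L$ divisible by 6, there are a set $\mathcal G\subset\mathcal B_L$ and backgrounds $\mathbf b_n$ with the following property. Under both $(\mathbf 0,\mathbf b_n)$ and $(\mathbf 1,\mathbf b_n)$, with probability tending to 1 as $n\to\infty$:*

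1. *At least $(1-e^{-\kappa L})n$ reports lie in $\mathcal G$.*
2. *In each of these reports, changing any one bit from 1 to 0 strictly decreases $\pi$, and changing any one bit from 0 to 1 strictly increases $\pi$.*

The exceptional fraction cannot be smaller than exponential in $L$. Every record produces the report $\mathbf 1$ with probability at least $q^L$, and by Corollary 2.1 no change to that report decreases $\pi$.

To prove the proposition, we express the effect of a step through the potential of an electrical network on the background records. We then choose the network.

### 5.1 The effect of one step

Let $\lambda$ be a distribution on $\mathcal B_L$ whose support $\mathcal C$ contains $\mathbf 0$ and $\mathbf 1$. Take $C\sim\lambda$ and $Y=R(C)$. For functions on $\mathcal C$, define
$$\mathcal E(f,g)=\mathsf E\,\mathsf{Cov}\big(f(C),g(C)\mid Y\big).$$
Since $K>0$, we have $\mathcal E(f,f)=0$ only for constant $f$. Hence there is a **potential** $h$, unique up to an additive constant, such that
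$$\mathcal E(h,g)=g(\mathbf 0)-g(\mathbf 1)\quad\text{for all }g.\tag{5.1}$$
Put $V(y)=\mathsf E[h(C)\mid Y=y]$.

**Lemma 5.1.** *Fix $L$, $q$ and $M$, and suppose that $\Phi(\mathbf b_n)/n\to\lambda$. Uniformly over $\mathbf r$ with $\|\Phi(\mathbf r)-\mathsf EA(\mathbf b_n)\|_2\le M\sqrt n$,*
$$n\Big(\frac{\pi(y')}{\pi(y)}-1\Big)\to V(y')-V(y).$$

*Proof.* Drop one coordinate of the counts, so that they lie in $\mathbb Z^d$ with $d=2^L-1$. Let $\xi(y)\in\mathbb Z^d$ represent a single report, and let $\varphi_c$ be the characteristic function of $\xi(R(c))$. This vector takes the value zero and each standard basis vector with positive probability. Thus $|\varphi_c(\omega)|\le e^{-\tau\|\omega\|^2}$ on the fundamental cube of the torus, for some $\tau>0$ and all $c$.

Set
$$\Sigma=\mathsf E\,\mathsf{Cov}(\xi(Y)\mid C),\qquad a=\mathsf E\xi(R(\mathbf 0))-\mathsf E\xi(R(\mathbf 1)),\qquad e=\xi(y')-\xi(y).$$
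The matrix $\Sigma$ is positive definite. Let $\gamma$ be the density of $N(0,\Sigma)$, and let $u=(\Phi(\mathbf r)-\mathsf EA(\mathbf b_n))/\sqrt n$.

Fourier inversion expresses $H(x,y):=\mathsf P[A(x,\mathbf b_n)=\Phi(y,\mathbf r)]$ as the average over the torus of
$$\varphi_x(\omega)\exp(-i\omega\cdot\xi(y))\exp(-i\omega\cdot\Phi(\mathbf r))\prod_{c\in\mathbf b_n}\varphi_c(\omega).$$
Write $H=H(\mathbf 1,y)$. Let $\Delta_1$ be the difference on changing $\mathbf 1$ to $\mathbf 0$, and $\Delta_2$ the difference on changing $y$ to $y'$. The operator $\Delta_1$ replaces the first factor by $i\omega\cdot a+O(\|\omega\|^2)$. The operator $\Delta_2$ replaces the second by $-i\omega\cdot e+O(\|\omega\|^2)$. Rescaling $\omega$ by $\sqrt n$ and using dominated convergence gives
$$\begin{aligned}
n^{d/2}H&=\gamma(u)+o(1),& n^{(d+1)/2}\Delta_1H&=-\partial_a\gamma(u)+o(1),\\
n^{(d+1)/2}\Delta_2H&=\partial_e\gamma(u)+o(1),& n^{(d+2)/2}\Delta_1\Delta_2H&=-\partial_a\partial_e\gamma(u)+o(1).
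\end{aligned}$$
The errors are uniform because $u$ enters the integrands only through a factor of modulus one. For $\|u\|\le M$, it follows that
$$n\Big(\frac{\pi(y')}{\pi(y)}-1\Big)=n\,\frac{H\,\Delta_1\Delta_2H-\Delta_1H\,\Delta_2H}{(H+\Delta_1H)(H+\Delta_2H)}\longrightarrow-\partial_a\partial_e\log\gamma=a^T\Sigma^{-1}e.$$

It remains to show that $V$ and $a^T\Sigma^{-1}\xi$ differ by a constant. Every function $f$ on $\mathcal B_L$ is affine in $\xi$, so $U=a^T\Sigma^{-1}\xi$ satisfies
$$\mathsf E\,\mathsf{Cov}(U(Y),f(Y)\mid C)=\mathsf Ef(R(\mathbf 0))-\mathsf Ef(R(\mathbf 1))\quad\text{for all }f.$$
These equations determine $U$ up to a constant. The function $V$ also satisfies them. Indeed, with $g(c)=\mathsf Ef(R(c))$,
$$\begin{aligned}\mathsf E\,\mathsf{Cov}(V(Y),f(Y)\mid C)&=\mathsf E[h(C)g(C)]-\mathsf E\big[V(Y)\,\mathsf E[g(C)\mid Y]\big]\\&=\mathcal E(h,g)=g(\mathbf 0)-g(\mathbf 1).\qquad\square\end{aligned}$$

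### 5.2 The background

Let $L=6k$ and $z=1^{3k}0^{3k}$. Divide each half of the coordinates into consecutive blocks $1,2,3$ of size $k$. Write $(I|J)$ for the vector obtained from $z$ by flipping the blocks $I$ of the first half and the blocks $J$ of the second. Thus $\mathbf 1=(\,|123)$ and $\mathbf 0=(123|\,)$.

In each of the sequences
$$(\,|123),\ (1|123),\ (1|23),\ (1|3),\ (12|3),\ (12|\,)$$
and
$$(1|\,),\ (12|\,),\ (2|\,),\ (23|\,),\ (3|\,),$$
consecutive vectors differ in one block. Join them by shortest paths, and let $T_1$ be the resulting connected set.

Let $\sigma$ exchange the two halves and then complement all bits. This isometry fixes $z$ and sends $(I|J)$ to $(J|I)$. Put
$$T_0=\sigma(T_1),\qquad\mathcal C=T_0\cup T_1\cup\{z\}.$$
Then $\mathbf 0\in T_0$, $\mathbf 1\in T_1$ and $|\mathcal C|\le4L$. We need two further properties.

- **Separation.** The sets $T_0$, $T_1$ and $\{z\}$ are at pairwise distance at least $k$. At the level of blocks they are vertex-disjoint subgraphs of $\{0,1\}^6$, and two disjoint subcubes take opposite constant values in some coordinate.
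- **Nearest points.** For each bit $i$ of the first half, some $c\in T_1$ has $c_i\ne z_i$ and $\delta(c,z)=k$. Every $c\in T_0$ with $c_i\ne z_i$ has $\delta(c,z)\ge2k$, since it lies on the image of the first path. For the second half, $T_0$ and $T_1$ exchange roles.

Let $\lambda$ give mass $\alpha=\beta^{k/2}$ to each point of $T_0\cup T_1$, and the remaining mass to $z$. For large $k$ we have $\lambda(z)\ge1-4L\alpha\ge\alpha$. Normalize the potential by $h(z)=0$, and put
$$\Omega=h(\mathbf 0)-h(\mathbf 1)=\mathcal E(h,h).$$

**Lemma 5.2.** *We have $\Omega>0$. As $k\to\infty$, $h/\Omega$ tends to $1/2$ uniformly on $T_0$ and to $-1/2$ uniformly on $T_1$.*

*Proof.* Write $P(c,y)=\lambda(c)K(c,y)$ and $P(y)=\sum_cP(c,y)$. For any $g$,
$$\mathcal E(g,g)=\sum_{\{c,c'\}}\big(g(c)-g(c')\big)^2\sum_y\frac{P(c,y)P(c',y)}{P(y)}.$$
Since $P(y)\ge2\sqrt{P(c,y)P(c',y)}$, the inner sum is at most
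$$\tfrac12\sum_y\sqrt{K(c,y)K(c',y)}=\tfrac12\beta^{\delta(c,c')}.$$
Take $g=1$ on $T_0$, $g=-1$ on $T_1$ and $g(z)=0$. Separation gives $\mathcal E(g,g)\le16L^2\beta^k$. By (5.1) and Cauchy–Schwarz, $4=\mathcal E(h,g)^2\le\Omega\,\mathcal E(g,g)$. Hence
$$\Omega\ge\beta^{-k}/(4L^2).$$

Next suppose that $c,c'\in\mathcal C$ are adjacent. Then $\sum_y\min\{K(c,y),K(c',y)\}=2q$. Keeping only these two points in the conditional variance, we get
$$\Omega\ge\sum_y\Big[P(c,y)\big(h(c)-V(y)\big)^2+P(c',y)\big(h(c')-V(y)\big)^2\Big]\ge q\alpha\big(h(c)-h(c')\big)^2.$$
Therefore
$$\Big(\frac{h(c)-h(c')}\Omega\Big)^2\le\frac1{q\alpha\Omega}\le\frac{4L^2\beta^{k/2}}q.$$
Each $T_j$ is connected and has at most $4L$ points, so $h/\Omega$ varies by $o(1)$ on it.

Finally, $-h\circ\sigma$ also solves (5.1) and vanishes at $z$, so it equals $h$. Thus $h(\mathbf 0)=-h(\mathbf 1)=\Omega/2$. $\square$

### 5.3 The sign of a bit step

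*Proof of Proposition 5.1.* Let $\mathcal G$ be the set of $y$ such that
$$\big|\delta(c,y)-\delta(z,y)-(p-q)\delta(c,z)\big|\le(p-q)k/3\quad\text{for all }c\in\mathcal C.$$
For $y=R(z)$, the difference $\delta(c,y)-\delta(z,y)$ is a sum of $\delta(c,z)$ independent signs with mean $p-q$. By Hoeffding's inequality,
$$\mathsf P[Y\notin\mathcal G]\le4L\alpha+8Le^{-(p-q)^2k/108}<e^{-\kappa L}\tag{5.2}$$
for some $\kappa=\kappa(q)>0$ and all large $L$.

Fix $y\in\mathcal G$ and put $\eta=\theta^{(p-q)k/3}$. For $c\in T_0\cup T_1$, the ratio $K(c,y)/K(z,y)$ is at most $\eta^2$. It is at least $\eta^4$ if $\delta(c,z)=k$, and at most $\eta^5$ if $\delta(c,z)\ge2k$.

Fix a bit $i$, and define $h_j=\mathsf E[h(C)\mid C_i=j,\,Y=y]$ for $j=0,1$. Suppose first that $i$ lies in the first half.

- Given $C_i=1$ and $Y=y$, the probability that $C\ne z$ is at most $4L\eta^2$.
- Given $C_i=0$ and $Y=y$, the probability that $C\notin T_1$ is at most $4L\eta$, by the nearest points property.

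Lemma 5.2 now gives $h_1/\Omega=o(1)$ and $h_0/\Omega=-1/2+o(1)$. For $i$ in the second half, the same argument gives $h_0/\Omega=o(1)$ and $h_1/\Omega=1/2+o(1)$. The errors are uniform. For large $k$ we therefore have $h_1>h_0$ for every $y\in\mathcal G$ and every $i$.

Changing $y_i$ affects neither $h_0$ nor $h_1$, because $Y_i$ is independent of the other bits of $C$ and $Y$ given $C_i$. In the identity
$$V(y)=h_0+(h_1-h_0)\,\mathsf P[C_i=1\mid Y=y],$$
changing $y_i$ from 1 to 0 multiplies the odds of $C_i=1$ by $\theta^2$, and so strictly decreases $V$. Changing $y_i$ from 0 to 1 strictly increases $V$.

Now fix such a $k$, and choose backgrounds with $\Phi(\mathbf b_n)/n\to\lambda$. The law of large numbers and (5.2) give the first assertion. For every $M$ and all large $n$, Lemma 5.1 gives the second assertion at all outcomes within distance $M\sqrt n$ of the mean. By Chebyshev's inequality, the other outcomes have probability at most $M^{-2}$. Since $M$ is arbitrary, the proof is complete. $\square$

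**Remark.** Here $n\to\infty$ with $L$ fixed, and each reversed step changes $\pi$ by a relative amount of order $1/n$. The bounds of Section 4 hold at finite $n$.

## 6 Ratios of matching sums: properties

The two lemmas used in Section 2 are classical facts from the theory of Heilmann and Lieb [6]. We include short proofs. Weights are nonnegative, and $Z_G$ is defined by (2.3).

**Lemma 6.1.** *For a vertex $v$ of $G$, let $Q_{G,v}=Z_G/Z_{G-v}$. Then $Q_{G,v}(t)$ is nonincreasing and $tQ_{G,v}(t)$ is nondecreasing on $t>0$.*

*Proof.* Classifying matchings by the partner of $v$ gives
$$Q_{G,v}=1+\sum_u\frac{w(u,v)}{tQ_{G-v,u}},\qquad tQ_{G,v}=t+\sum_u\frac{w(u,v)}{Q_{G-v,u}}.$$
Both assertions follow together by induction on the number of vertices. $\square$

**Lemma 6.2.** *If $G$ is bipartite and $x,y$ lie on opposite sides, then $Z_{G-y}Z_{G-x}\le Z_GZ_{G-x-y}$.*

*Proof.* Take matchings $M_1$ of $G-y$ and $M_2$ of $G-x$. The component of $y$ in their union is an alternating path starting at $y$, possibly with no edges. It enters the side of $x$ only along edges of $M_2$, so it avoids $x$.

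Exchange the two matchings along this path. The result is a matching of $G$ and a matching of $G-x-y$, with the same product of weights and the same total size. Repeating the exchange recovers $(M_1,M_2)$, so the map is injective. $\square$

## 7 Earlier work

The randomization is the permanent randomized response of RAPPOR [4]. For $L=1$, monotonicity reduces, as in [12], to the log-concavity of sums of Bernoulli variables. The conjectures (5.7) and (5.8) of [12] concern ratios within a single distribution and are not treated here.

Bapat [2] used permanents to study sums of multinomial vectors. Condition (2.1) is the path product condition of Johnson and Smith [7] at one index. The integral in Section 2 is the classical rook polynomial formula [5].

The closest permanent inequalities we know are those of Skandera and Soskin [9] for totally positive matrices, and of Sra [10] for principal submatrices of symmetrizable inverse M-matrices. Sra's proof also combines an integral representation with positive correlation. For $L\ge2$ our matrix $K$ belongs to neither class. We have not found (2.2) in the literature.

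Bounds for the shuffle model commonly pass through a common background distribution or a constant background [1, 11], where likelihood ratios take a form like (1.1). Shvets [8] treats mixed backgrounds for randomizers with two inputs. He linearizes the likelihood ratio, with the score $\Sigma^{-1}a$ that appears in Lemma 5.1. The Gaussian part of that lemma is a version of this linearization for single steps and many inputs. Lemma 5.2 uses the standard Dirichlet principle for electrical networks. We know of no earlier counterparts to the examples and bounds in Propositions 3.1, 4.1, 4.2 and 5.1.

### References

[1] B. Balle, J. Bell, A. Gascón and K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[2] R. B. Bapat. Multinomial probabilities, permanents and a conjecture of Karlin and Rinott. *Proc. Amer. Math. Soc.* 102 (1988), 467–472.

[3] A. Cheu, A. Smith, J. Ullman, D. Zeber and M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.

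[4] Ú. Erlingsson, V. Pihur and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. CCS 2014.

[5] C. D. Godsil. *Algebraic Combinatorics*. Chapman & Hall, 1993.

[6] O. J. Heilmann and E. H. Lieb. Theory of monomer-dimer systems. *Comm. Math. Phys.* 25 (1972), 190–232.

[7] C. R. Johnson and R. L. Smith. Path product matrices. *Linear and Multilinear Algebra* 46 (1999).

[8] A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029.

[9] M. Skandera and D. Soskin. Permanental inequalities for totally positive matrices. *Electron. J. Combin.* 32 (2025), P1.14.

[10] S. Sra. A Koteljanskii inequality for permanents. arXiv:2609.39979.

[11] S. Takagi and S. P. Liew. Analysis of shuffling beyond pure local differential privacy. arXiv:2601.19154.

[12] M. Zhilyaev and D. Zeber. K-Randomization. Manuscript, May 2016.
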